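\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,esint,hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}[1][Proof.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{A Second-Order Toeplitz-plus-Diagonal M-Matrix Method for Time-Space Caputo-Riesz Fractional Diffusion Equations on Polytopes and Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniform-grid schemes for space-fractional diffusion have Toeplitz structure, but boundary singularities destroy their second-order accuracy. We recover this accuracy for the integral fractional Laplacian of order $2\beta\in(1,2)$ on every Lipschitz polytope, convex or not, and on every bounded convex or $C^1$ domain, in any dimension. The method needs one function to be precomputed for the domain, the torsion function $\omega$. Firstly, we construct a scheme whose coefficient matrix is a symmetric M-matrix for all step sizes and is Toeplitz plus diagonal up to a diagonal scaling. Its Jacobi-scaled condition number is $\mathcal{O}(1+\tau^\alpha h^{-2\beta})$, where $\alpha\in(0,1)$ is the Caputo order. Secondly, we prove a regularity theorem on these domains: if $u$ solves the stationary problem with a source in $H^{2-2\beta}(\Omega)$, then $u/\omega$ has two derivatives in $L^2(\omega^2dx)$, even at re-entrant edges and corners. Finally, for such sources we prove the optimal orders $h^2$ in $L^2$ and $h^{2-\beta}$ in energy. For the evolution problem, with data of the same spatial regularity and a source that is $C^2$ in time, the $L^2$ error at positive times is $\mathcal{O}(\tau^2+h^2)$. The $L^2$ estimates persist if $\omega$ is known only up to a sufficiently high power of $h$.
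\end{abstract}

\end{frontmatter}

\section{Introduction}

Discretizations of space-fractional diffusion lead to dense matrices, and two properties keep them manageable: (i) Toeplitz structure, which permits products by the fast Fourier transform (FFT), and (ii) the M-matrix property, which underlies maximum principles and classical algebraic multigrid. Yue et al.\ \cite{yue} establish both for the stiffness matrix of linear finite elements (FE) for the one-dimensional Caputo-Riesz equation. They bound the condition number of each time step, and they observe the saturation error order $\mathcal{O}(\tau^2+h^2)$ in $L^2$ for a solution with spatial profile $x^2(1-x)^2$. Typical solutions, however, behave like the $\beta$-th power of the distance $\delta$ to the boundary, and the spatial order then drops to one (Remark \ref{rem:sharp}). In higher dimensions, edges and corners add singularities whose exponents are not explicit.

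Several remedies are available. Linear FE on quasi-uniform meshes have order $1/2$ in energy up to logarithms, and grading improves this \cite{ab,bn}. Han and Wu analyze a monotone scheme on graded grids \cite{hw}. For analytic data, $hp$-FE converge exponentially on polygons and cuboids \cite{fmms,bahr}. All these refinements give up the Toeplitz structure. Fractional centered differences keep it, but their second order requires a solution whose zero extension is smooth \cite{hzd}. In one dimension the singular part can be reconstructed or extrapolated \cite{jz,hc}.

The closest work is that of del Teso, Fronzoni and G\'omez-Castro \cite{dfg}, who multiply linear elements by a regularized $\delta^\beta$. They prove the energy order $2-\beta$ when $u/\delta^\beta\in W^{2,\infty}(\Omega)$. Their proved $L^2$ order is below two, and their matrix is not Toeplitz. Such smoothness of $u/\delta^\beta$ holds for smooth domains and data \cite{grubb,aro}, but fails at corners. On Lipschitz domains, the boundary Harnack principle gives only H\"older continuity of quotients of solutions \cite{bogdan}. We know of no uniform-grid method proved to be of second order for general data on a square, let alone on an L-shaped domain.

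We study the time-space Caputo-Riesz fractional diffusion equation (CR-FDE)
\begin{align}
 &{}_0^CD_t^\alpha u+(-\Delta)^\beta u=f \quad\text{in }\Omega\times(0,T],\label{eq:pde}\\
 &u=0\quad\text{in }(\R^d\setminus\Omega)\times(0,T],\qquad u(\cdot,0)=\psi_0\quad\text{in }\Omega,\label{eq:data}
\end{align}
with $\alpha\in(0,1)$ and $\beta\in(1/2,1)$ throughout. Here ${}_0^CD_t^\alpha$ is the Caputo derivative, and
\[
 (-\Delta)^\beta u(x)=\mathrm{p.v.}\int_{\R^d}(u(x)-u(y))K(x-y)\,dy,\qquad K(x)=c_{d,\beta}|x|^{-d-2\beta},
\]
has symbol $|\xi|^{2\beta}$. For $d=1$ this is the problem of \cite{yue}.

Let $\omega$ solve $(-\Delta)^\beta\omega=1$ in $\Omega$ and vanish outside. We show that on Lipschitz polytopes, convex domains and $C^1$ domains, this one function carries every singularity that obstructs second order. The reason is that in a Lipschitz cone the \emph{second} singular exponent always exceeds one, which is what two square-integrable derivatives require at a set of codimension two. We then show that local averages of $\omega$ determine a diagonal correction of the usual Toeplitz matrix which attains the saturation order for data in $H^{2-2\beta}(\Omega)$.

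We use several known ideas. Weighted B-splines are developed in \cite{hrw}, ground state representations in \cite{fls}, and conjugation by the torsion function in \cite{adfjm}. Transferring moments to a grid is the basis of the precorrected FFT \cite{pw}. For the Laplacian, local changes of the stiffness matrix are known to remove corner pollution \cite{erw}. Expanding one solution in terms of another by compactness goes back to higher-order boundary Harnack estimates \cite{ds,aro}.

Section 2 derives the scheme and states the error estimates. Section 3 treats stability and the condition number. The regularity theorem is proved in Section 4, and the error estimates in Section 5, which also covers an inexact weight. Section 6 concludes.

\section{Fully discrete scheme for the CR-FDE}

The constants in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on $\alpha$, $\beta$, $T$, $\Omega$ and the stencil chosen below. They do not depend on the data, on $\tau$, on $h\in(0,1/2]$, or on how $\partial\Omega$ cuts the grid. We write $\delta(x)=\dist(x,\R^d\setminus\Omega)$ and $g_{xy}=g(x)-g(y)$, and $\fint$ denotes an average.

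\subsection{Reminder about fractional spaces and the torsion function}

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the $L^2$ inner product and norm. Let $\widetilde H^p(\Omega)$ consist of the functions in $H^p(\R^d)$ that vanish outside the bounded Lipschitz domain $\Omega$. The form
\[
 a(u,w)=\frac12\iint K(x-y)u_{xy}w_{xy}\,dx\,dy,\qquad u,w\in\widetilde H^\beta(\Omega),
\]
defines a positive self-adjoint operator $L$ in $L^2(\Omega)$. We use
\[
 |g|_p=\big\||\xi|^p\hat g\big\|_{L^2(\R^d)},\qquad \|u\|_p=\|L^{p/(2\beta)}u\|,\qquad \|f\|_*=\|f\|_{H^{2-2\beta}(\Omega)}.
\]
Thus $\|u\|_\beta^2=a(u,u)$ and $\|u\|_{2\beta}=\|Lu\|$. The norm $\|f\|_*$ involves no boundary condition, and we always extend such $f$ boundedly to $H^{2-2\beta}(\R^d)$.

If $g$ is supported in a ball of radius $r$, scaling gives $|g|_{p'}\lesssim r^{p-p'}|g|_p$ for $0\le p'\le p\le2$. It also gives $|\eta g|_p\lesssim|g|_p$ when $|\nabla^k\eta|\lesssim r^{-k}$ for $k\le2$. We use both facts freely.

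\begin{Lemma}\label{lem:embed}
We have $\|g\|_*\lesssim\|g\|_{2-2\beta}$, and hence $\|Lu\|_*\lesssim\|u\|_2$.
\end{Lemma}

\begin{Proof}
For $0\le p\le\beta$, interpolation shows that $\|\cdot\|_p$ is a norm of $\widetilde H^p(\Omega)$. This settles $\beta\ge2/3$. On Lipschitz domains, \cite{bn} and interpolation give
\[
 \|g\|_{H^{\beta+\theta}(\R^d)}\lesssim\|Lg\|_{H^{\theta-\beta}(\Omega)},\qquad 0<\theta<1/2 .
\]
For $\beta<2/3$ take $\theta=2-3\beta$. By duality with $\widetilde H^{4\beta-2}(\Omega)$, the right side is equivalent to $\|g\|_{2-2\beta}$.
\end{Proof}

\begin{Definition}\label{def:adm} (Admissible domain)
A bounded Lipschitz domain is admissible if there are $\Lambda\ge1$ and a closed, possibly empty, set $\Sigma\subset\partial\Omega$ with the following properties.
\begin{enumerate}
\item For $0<t\le r\le1$, the set $\{x\in\partial\Omega\cap B(z,r):\dist(x,\Sigma)<t\}$ has surface measure $\lesssim tr^{d-2}$, uniformly in $z$.
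\item For every $\varepsilon>0$ there is $N_\varepsilon$ such that, at each $z\in\partial\Omega$, all but $N_\varepsilon$ dyadic scales $r\le1$ are $\varepsilon$-conical.
\end{enumerate}
Here $r$ is $\varepsilon$-conical at $z$ if, after a rotation, $(\Omega-z)/r$ agrees in the unit ball with $\{x_d>g(x')\}$, where $|g-g_0|\le\varepsilon$ for $|x'|\le1$ and $g_0$ is $\Lambda$-Lipschitz and positively homogeneous of degree one. If $r\le\dist(z,\Sigma)$, we also require $g_0$ to dominate a linear function.
\end{Definition}

\begin{Lemma}\label{lem:adm}
Bounded $C^1$ domains, bounded convex domains and Lipschitz polytopes are admissible.
\end{Lemma}

\begin{Proof}
The case $d=1$ is trivial. In a neighborhood of $z$ of uniform size, write the boundary as the graph of a $\Lambda_0$-Lipschitz function $g$ with $g(0)=0$ and $\Lambda_0\ge1$. Put $g_r(x')=g(rx')/r$. For a $C^1$ domain take $\Sigma=\emptyset$ and $g_0$ linear.

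For a convex domain take $\Sigma=\emptyset$. The functions $g_r$ increase with $r$. For dyadic $\varepsilon$, the sum over $r$ of $\|g_r-g_{\varepsilon r}\|_{L^1(|x'|<1)}$ therefore telescopes, and is bounded in terms of $\varepsilon$. Since the $g_r$ are uniformly Lipschitz, $\max_{|x'|\le1}|g_r-g_{\varepsilon r}|\le\varepsilon$ except at a bounded number of scales. At the remaining scales, $g_r$ is within $C\varepsilon$ of $g_0(x')=|x'|g_r(x'/|x'|)$. This $g_0$ dominates a supporting linear function of $g$.

For a polytope let $\Sigma$ be the union of the faces of dimension at most $d-2$. Then property 1 holds. The function $g$ is a maximum of minima of its affine pieces $\ell_k$ \cite{ov}. Discard the boundedly many scales with $\varepsilon r<|\ell_k(0)|\le3\Lambda_0r$ for some $k$. At any other scale, the pieces with $|\ell_k(0)|>3\Lambda_0r$ can be replaced by $\pm\infty$ without changing $g$ on $|x'|\le r$. Replacing the remaining pieces by their linear parts gives $g_0$. Finally, $g_r$ is linear for all but boundedly many $r\le\dist(z,\Sigma)$.
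\end{Proof}

Let $\mathcal Eg(x,y)=(P_y*g)(x)$, $y>0$, be the Caffarelli-Silvestre extension \cite{cs}. Here $P_y(x)=c\,y^{2\beta}(|x|^2+y^2)^{-(d+2\beta)/2}$ has integral one. There is $c_\beta>0$ such that
\begin{equation}\label{eq:ext}
 \int_{y>0}y^{1-2\beta}\nabla\mathcal Eg\cdot\nabla\Phi=c_\beta\,a(g,\Phi(\cdot,0))
\end{equation}
for $g\in H^\beta(\R^d)$ and all $\Phi\in H^1(y^{1-2\beta})$ of bounded support. Define
\[
 \omega=L^{-1}1,\qquad Y=\frac{c_\beta}{2\beta}\,y^{2\beta},\qquad \Psi=\mathcal E\omega+Y .
\]

\begin{Lemma}\label{lem:weight}
Let $0<r\le r'$ and $x,x'\in\R^d$.
\begin{enumerate}
\item $\Psi(x',r)\simeq\Psi(x,r)$ if $|x-x'|\lesssim r$, and
$\omega(x)\lesssim\Psi(x,r)\lesssim\Psi(x,r')\le(r'/r)^{2\beta}\Psi(x,r)$.
\item In $\Omega$ we have $\omega(x)\simeq\Psi(x,\delta(x))$, and $|\nabla^k\omega|\lesssim\delta^{-k}\omega$ for each $k$.
\item If $x\in\overline\Omega$ and $r\lesssim1$, then $\fint_{B(x,r)}\omega\simeq\Psi(x,\delta(x)+r)$.
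\end{enumerate}
\end{Lemma}

\begin{Proof}
The function $\omega$ is the mean exit time of the stable process. The strong Markov property and the Poisson kernel of a ball \cite{bbk} give
\begin{equation}\label{eq:mean}
 \omega(x)\le c\rho^{2\beta}+c'\int_{|z|>\rho}\frac{\rho^{2\beta}\,\omega(x+z)}{(|z|^2-\rho^2)^\beta|z|^d}\,dz,
\end{equation}
with equality for $\rho\le\delta(x)$. Average against a smooth density in $\rho\in(r/2,r)$. This gives $\omega\le c''r^{2\beta}+k_r*\omega$, with equality where $\delta\ge r$, for a smooth kernel with $|\nabla^jk_r|\lesssim r^{-j}P_r$. Hence $\omega\lesssim\Psi(\cdot,r)$ and $|\nabla^k\omega(x)|\lesssim\delta(x)^{-k}\Psi(x,\delta(x))$. Averaging the equality uniformly over $\rho\in(0,\delta(x))$ produces a kernel $\gtrsim P_{\delta(x)}$, which completes part 2.

The first and last claims of part 1 follow from the formula for $P_y$. To get $\Psi(x,r)\lesssim\Psi(x,r')$, use $\omega\lesssim\Psi(x,r')$ on $B(x,r')$, and $P_r\lesssim P_{r'}$ at distances above $r'$. For part 3, note that $B(x,r)$ contains a ball of comparable radius on which $\delta\simeq\delta(x)+r$.
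\end{Proof}

We also need the ground state representation (cf.\ \cite{fls}). For $u=\omega v$ and $w=\omega z$ in $\widetilde H^\beta(\Omega)$,
\begin{equation}\label{eq:gs}
 a(u,w)=\frac12\iint K(x-y)\omega(x)\omega(y)v_{xy}z_{xy}+\int\omega vz .
\end{equation}
For $u,w\in C_0^\infty(\Omega)$ this follows from $u_{xy}w_{xy}-\omega_{xy}(\omega vz)_{xy}=\omega(x)\omega(y)v_{xy}z_{xy}$ and $L\omega=1$. The general case follows by density.

\subsection{Derivation of the fully discrete scheme}

Fix a stencil $(s_k)_{k\in\mathbb Z^d}$ such that
\begin{equation}\label{eq:stencil}
\begin{aligned}
 &s_k=s_{-k}<0,\qquad s_k=-K(k)+\mathcal O(|k|^{-d-2\beta-2})\qquad(k\ne0),\\
 &\hat s(\theta):=\sum_ks_ke^{\mathrm ik\cdot\theta}=|\theta|^{2\beta}+\mathcal O(|\theta|^{2\beta+2})\qquad(\theta\in[-\pi,\pi]^d).
\end{aligned}
\end{equation}
In particular $\sum_ks_k=0$, and $-s_k\simeq|k|^{-d-2\beta}$ for $k\ne0$.

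\begin{Example}
For $d=1$ one may take the FE stiffness entries of \cite{yue} with $h=1$. These are the fourth central differences of $|k|^{3-2\beta}/(2\cos(\beta\pi)\Gamma(4-2\beta))$. Their signs are given in \cite[Theorem 1]{yue}, their decay follows from Taylor's formula, and $\hat s(\theta)=16\sin^4(\theta/2)\sum_n|\theta+2\pi n|^{2\beta-4}$.

For any $d$ one may take the centered differences $\hat s(\theta)=(\sum_l4\sin^2(\theta_l/2))^\beta$ of \cite{hzd}. The signs follow by subordination to the lattice heat semigroup. The decay holds because the $j$-th derivatives of $\hat s(\theta)-|\theta|^{2\beta}$ are $\mathcal O(|\theta|^{2\beta+2-j})$ near zero.
\end{Example}

Let $x_i=ih$ and $\phi_i(x)=\chi(x/h-i)$, where $\chi$ is the centered tensor-product quadratic B-spline. The $\phi_i$ are nonnegative, $\sum\phi_i=1$, $\sum x_i\phi_i=x$, and $\sqrt\chi$ is Lipschitz. Put
\[
 m_i=\int\omega\phi_i,\qquad \mu_i=\int\omega^2\phi_i,\qquad \kappa_{ij}=-h^{-d-2\beta}s_{i-j}.
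\]
The unknowns are indexed by $\mathcal I=\{i:m_i>0\}$, which has $N\simeq h^{-d}$ elements. We replace \eqref{eq:gs} by
\begin{equation}\label{eq:ah}
 a_h(V,Z)=Z^TAV=\frac12\sum_{i\ne j}\kappa_{ij}m_im_j(V_i-V_j)(Z_i-Z_j)+\sum_im_iV_iZ_i .
\end{equation}
The mass matrix is $M=\diag(\mu_i)$. The norms induced by $A$ and $M$ are $\|\cdot\|_A$ and $\|\cdot\|_M$. Vectors and functions are related by
\[
 IZ=\sum_iZ_i\phi_i,\quad RZ=\omega IZ,\quad (R^*f)_i=\frac{(f,\omega\phi_i)}{\mu_i},\quad (\Pi u)_i=\frac{(u,\phi_i)}{m_i}.
\]
For $u=\omega v$ we also write $v_i=(\Pi u)_i$, which is the mean of $v$ with weight $\omega\phi_i$. With $A_h=M^{-1}A$, the stationary problem $Lu=f$ is discretized by
\begin{equation}\label{eq:stat}
 A_hV=R^*f,\qquad u_h=RV .
\end{equation}

In time we depart from \cite{yue} and use the corrected second-order convolution quadrature in the form given in \cite{jlz}. Let $t_n=n\tau$, $\sum_jb_j\xi^j=(3/2-2\xi+\xi^2/2)^\alpha$ and $V^0=R^*\psi_0$. For $n\ge1$, set $u_h^n=RV^n$, where
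\begin{equation}\label{eq:full}
 \tau^{-\alpha}\sum_{j=0}^nb_j(V^{n-j}-V^0)+A_hV^n=R^*f(t_n)+\tfrac12\mathbf 1_{n=1}\big(R^*f(0)-A_hV^0\big).
\end{equation}
The coefficient matrix of every step is $C_{h\tau}=M+(2\tau/3)^\alpha A$.

\begin{Theorem}\label{thm:matrix}
For all $h$ and $\tau$, the following statements hold.
\begin{enumerate}
\item $A$ and $C_{h\tau}$ are symmetric, strictly diagonally dominant M-matrices.
\item With $D_m=\diag(m_i)$ and $S=h^{-d-2\beta}(s_{i-j})_{i,j\in\mathcal I}$,
\[
 A=D_m\Big[S+\diag\Big(\frac{1-(Sm)_i}{m_i}\Big)\Big]D_m .
\]
\item Given the $m_i$, the $\mu_i$ and the stencil, $C_{h\tau}$ can be stored in $\mathcal O(N)$ numbers, and set up and applied in $\mathcal O(N\log N)$ operations.
\end{enumerate}
\end{Theorem}

\begin{Proof}
The off-diagonal entries of $A$ are $-\kappa_{ij}m_im_j<0$, and its row sums are $m_i>0$. This gives part 1. Both sides of part 2 have these off-diagonal entries and row sums. Part 3 follows by FFT on a box containing $\Omega$.
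\end{Proof}

\subsection{The saturation error order}

\begin{Theorem}\label{thm:stat}
Let $\Omega$ be admissible, let \eqref{eq:stencil} hold, and let $f\in H^{2-2\beta}(\Omega)$. Then $u=L^{-1}f$ and the solution of \eqref{eq:stat} satisfy
\[
 \|u-u_h\|+h^\beta\|u-u_h\|_\beta\lesssim h^2\|f\|_* .
\]
\end{Theorem}

\begin{Theorem}\label{thm:time}
Let $\Omega$ be admissible and let \eqref{eq:stencil} hold. Assume that
\[
 \mathcal N=\|\psi_0\|_*+\|f\|_{C^1([0,T];H^{2-2\beta}(\Omega))}+\|f\|_{C^2([0,T];L^2(\Omega))}<\infty .
\]
Then the solutions of \eqref{eq:pde}--\eqref{eq:data} and \eqref{eq:full} satisfy
\[
 \|u(t_n)-u_h^n\|\lesssim\big(h^2t_n^{-\alpha/\beta}+\tau^2t_n^{-2}\big)\mathcal N,\qquad 0<t_n\le T .
\]
\end{Theorem}

\begin{Remark}\label{rem:sharp}
The set $\{L^{-1}f:\|f\|_*\le1\}$ contains a ball of $H_0^2$ of an interior cube. Its Kolmogorov $N$-width in $L^2$ is therefore $\gtrsim N^{-2/d}$, and no trial space of dimension $\mathcal O(h^{-d})$ improves on the order $h^2$.

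The uncorrected matrix does not reach this order. Let $u_h$ be the linear FE solution for $f=1$ on $(0,1)$, where $u=c\,x^\beta(1-x)^\beta$. Galerkin orthogonality and scaling on the first element give $\|u-u_h\|\ge(u-u_h,1)=\|u-u_h\|_\beta^2\gtrsim h$.
\end{Remark}

\section{Stability and condition number estimation}

This section needs only that $\Omega$ is Lipschitz. Put $\delta_h=\delta+h$ and $\omega_h(x)=\Psi(x,\delta_h(x))$, and let $\delta_i,\omega_i$ be their values at $x_i$. Both functions change by bounded factors over distances $\lesssim h$. By Lemma \ref{lem:weight}, in $\Omega$,
\begin{equation}\label{eq:omh}
 \omega\lesssim\omega_h\lesssim(\delta_h/\delta)^{2\beta}\omega,\qquad
 1+\int\frac{\omega(y)\,dy}{(h+|x-y|)^{d+2\beta}}\lesssim h^{-2\beta}\omega_h(x).
\end{equation}

Some $m_i$ may be arbitrarily small, so we compare each node with a heavier one. For $x\in\Omega$, let $j(x)$ maximize $m_j$ among the nodes whose support meets $B(x,h)$. Part 3 of Lemma \ref{lem:weight} gives $m_{j(x)}\gtrsim h^d\omega_h(x)$. Write $j\succ i$ if $j=j(x)$ for some $x$ such that $B(x,h)$ meets $\supp\phi_i$. Then $|i-j|\lesssim1$ and $m_j\gtrsim h^d\omega_i$, so
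\begin{equation}\label{eq:heavy}
 \sum_i\sum_{j\succ i}\omega_im_i|Z_i-Z_j|^2\lesssim h^{2\beta}\|Z\|_A^2 .
\end{equation}
We also use the norm $\|Z\|_\circ^2=\sum_i\omega_im_iZ_i^2$.

\begin{Lemma}\label{lem:stab}
We have $\|\Pi u\|_A\lesssim\|u\|_\beta$, $\|RZ\|_\beta\lesssim\|Z\|_A$, and
\[
 0\le\|Z\|_M^2-\|RZ\|^2\lesssim h^{2\beta}\|Z\|_A^2,\qquad \|Z-\Pi RZ\|_\circ\lesssim h^\beta\|Z\|_A .
\]
\end{Lemma}

\begin{Proof}
Let $i\ne j$, $x\in\supp\phi_i$ and $y\in\supp\phi_j$. Then $\kappa_{ij}\lesssim K(x-y)$, so the bound on $\Pi$ follows from Jensen's inequality and \eqref{eq:gs}.

If $|x-y|\ge h$, then also $K(x-y)\lesssim\kappa_{ij}$. In \eqref{eq:gs} for $RZ$, Jensen's inequality therefore controls these pairs and the last term. For $|x-y|<h$, since $\sqrt\chi$ is Lipschitz,
\begin{equation}\label{eq:close}
 |(IZ)_{xy}|^2\lesssim\frac{|x-y|^2}{h^2}\sum_i\big(\phi_i(x)+\phi_i(y)\big)|Z_i-Z_{j(x)}|^2 .
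\end{equation}
After integration against $K(x-y)\omega(x)\omega(y)$, each pair $j\succ i$ contributes $\lesssim h^{-2\beta}\omega_im_i|Z_i-Z_j|^2$. Now use \eqref{eq:heavy}.

Finally, let $\mathcal V=\sum_i\phi_i|Z_i-IZ|^2$. Then $\mathcal V(x)\le\sum_i\phi_i(x)|Z_i-Z_{j(x)}|^2$, and \eqref{eq:heavy} gives $\int\omega\omega_h\mathcal V\lesssim h^{2\beta}\|Z\|_A^2$. We have $\|Z\|_M^2-\|RZ\|^2=\int\omega^2\mathcal V$. By Jensen's inequality, $\|Z-\Pi RZ\|_\circ^2\lesssim\int\omega\omega_h\mathcal V$.
\end{Proof}

\begin{Theorem}
With $D=\diag(C_{h\tau})$, the condition number of $D^{-1/2}C_{h\tau}D^{-1/2}$ is $\lesssim1+\tau^\alpha h^{-2\beta}$.
\end{Theorem}

\begin{Proof}
Diagonal dominance gives $C_{h\tau}\le2D$. By \eqref{eq:omh}, $A_{ii}\lesssim h^{-2\beta}\omega_im_i$. For $j\succ i$ we have $\omega_im_i\lesssim h^d\omega_i^2\lesssim h^{-d}m_j^2\le\mu_j$. Hence \eqref{eq:heavy} gives $\sum_iA_{ii}Z_i^2\lesssim\|Z\|_A^2+h^{-2\beta}\|Z\|_M^2$. It follows that $D\lesssim(1+\tau^\alpha h^{-2\beta})C_{h\tau}$.
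\end{Proof}

\section{Regularity estimation on admissible domains}

From now on $\Omega$ is admissible. Cover it by Whitney balls $B=B(x_B,r_B)$ with $r_B=\delta(x_B)/10$, such that the balls $5B$ have bounded overlap. Choose a partition of unity $\zeta_B\in C_0^\infty(B)$ and cutoffs $\eta_B\in C_0^\infty(3B)$ with $\eta_B=1$ on $2B$. All take values in $[0,1]$ and have $k$-th derivatives $\lesssim r_B^{-k}$.

For a function $u$, let $c_B$ minimize $\|u-c\omega\|_{L^2(5B)}$. It depends linearly on $u$. Put
\[
 u_B=\eta_B(u-c_B\omega),\qquad
 \Theta_B=r_B^{d/2}\sum_{j\ge0}(2^jr_B)^{-2}\Big(\fint_{2^jB}|u-c_B\omega|^2\Big)^{1/2}.
\]

\begin{Theorem}\label{thm:reg}
Let $\Omega$ be admissible, $f\in H^{2-2\beta}(\Omega)$ and $u=L^{-1}f=\omega v$. Then
\[
 \int_\Omega\omega^2\big(|\nabla^2v|^2+\delta^{-2}|\nabla v|^2\big)\lesssim\sum_B\big(|u_B|_2^2+\Theta_B^2\big)\lesssim\|f\|_*^2 .
\]
\end{Theorem}

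The proof works in the half-balls $B^+(z,r)\subset\R^d\times(0,\infty)$ centered at $(z,0)$. Let $\|W\|_{z,r}^2$ be the average of $W^2$ over $B^+(z,r)$ with weight $y^{1-2\beta}$. We call $W\in H^1(B^+(z,r);y^{1-2\beta})$ a \emph{null solution} for an open set $G\subset\R^d$ if its trace vanishes outside $G$ and
\[
 \int y^{1-2\beta}\nabla W\cdot\nabla\Phi=0
\]
for every $\Phi$ in the same space that vanishes near the spherical boundary and has trace zero outside $G$.

Since $\int y^{1-2\beta}\nabla Y\cdot\nabla\Phi=-c_\beta\int\Phi(\cdot,0)$, formula \eqref{eq:ext} shows that, for such $\Phi$ with $G=\Omega$ and any constant $b$,
\begin{equation}\label{eq:neumann}
 \int y^{1-2\beta}\nabla(\mathcal Eu+bY)\cdot\nabla\Phi=c_\beta\int(f-b)\,\Phi(\cdot,0).
\end{equation}
Thus constants can be removed from $f$ without changing the trace. In particular, $\Psi$ is a positive null solution for $\Omega$.

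Let $G=\{x_d>g_0(x')\}$ be a cone as in Definition \ref{def:adm}. On the upper half of the unit sphere in $\R^{d+1}$, consider the Dirichlet integral with weight $y^{1-2\beta}$, on functions whose trace vanishes outside $G$. It has eigenvalues $0<\nu_1\le\nu_2\le\cdots$ and eigenfunctions $e_k$, orthonormal in $L^2(y^{1-2\beta})$, with $e_1\ge0$. Define $\lambda_k>0$ by $\lambda_k(\lambda_k+d-2\beta)=\nu_k$. By separation of variables, every null solution near the vertex has the form
\begin{equation}\label{eq:series}
 W(X)=\sum_kc_k|X|^{\lambda_k}e_k(X/|X|),
\end{equation}
since the negative roots give infinite energy.

\begin{Lemma}\label{lem:cone}
There is $\lambda_*>1$, depending only on $d,\beta,\Lambda$, such that $\lambda_2\ge\lambda_*$. If $g_0$ dominates a linear function, then $\lambda_2\ge1+\beta$.
\end{Lemma}

\begin{Proof}
The eigenvalues decrease as the cone grows. For the second claim it therefore suffices to treat $\{x_d>0\}$, whose spectrum is known \cite{dfv}. We recall the argument. With $\rho=(x_d^2+y^2)^{1/2}$, the null solution $(\rho+x_d)^\beta$ is positive, so $\lambda_1=\beta$. Let $W$ be a homogeneous null solution of degree less than $1+\beta$. By difference quotients, its derivatives in $x'$ are null solutions of degree less than $\beta$, so they vanish. This leaves a Sturm-Liouville problem in the $(x_d,y)$-plane. There the solution $(\rho+x_d)^\beta(x_d-\beta\rho)$ changes sign exactly once, so it gives the second eigenfunction. Hence $W$ is a multiple of the first.

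For the first claim we may assume $d\ge2$ and $G=\{x_d>-\Lambda|x'|\}$. If the condition on the trace is dropped, the homogeneous solutions are polynomials that are even in $y$, by the Liouville theorem in \cite{css}. The unconstrained first eigenspace thus consists of the constants. The second consists of the linear functions of $x$, with exponent one.

Suppose $\lambda_2\le1$. The span of $e_1,e_2$ contains a nonzero function orthogonal to the constants, and its Rayleigh quotient is at most the second unconstrained eigenvalue. It is therefore linear in $x$. But its trace vanishes on an open cone, which is a contradiction.
\end{Proof}

Since $\beta>1/2$, we can fix exponents with
\begin{equation}\label{eq:sigma}
 1<\sigma_1<\min\{\lambda_*,3/2\},\qquad 3/2<\sigma_0<\min\{1+\beta,\sigma_1+1/2\}.
\end{equation}

\begin{Lemma}\label{lem:decay}
There are $\varepsilon>0$ and a dyadic $\vartheta<1/2$ with the following property. If $r$ is $\varepsilon$-conical at $z$ and $W$ is a null solution for $\Omega$ in $B^+(z,r)$, then
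\[
 \inf_c\|W-c\Psi\|_{z,\vartheta r}\le\vartheta^\sigma\|W\|_{z,r}.
\]
Here $\sigma=\sigma_0$ if $r\le\dist(z,\Sigma)$, and $\sigma=\sigma_1$ otherwise.
\end{Lemma}

\begin{Proof}
Rescale to $z=0$ and $r=1$, normalize $\|W\|_{0,1}=1$, and divide $\Psi$ by $\Psi(z,r)$. By Lemma \ref{lem:weight}, the resulting null solution $\bar\Psi$ satisfies $y^{2\beta}\lesssim\bar\Psi\lesssim1$.

First let $W$ and $\bar\Psi$ be null solutions in $B^+(0,1/2)$ for an exact cone, with these bounds. Every such cone contains $\{x_d>\Lambda|x'|\}$, so $\nu_1\lesssim1$. Hence $e_1$ lies in a fixed compact set of nonnegative unit vectors of $L^2(y^{1-2\beta})$, and $\int ye_1\gtrsim1$. The first coefficient of $\bar\Psi$ in \eqref{eq:series} is therefore $\gtrsim1$. Some $|c|\lesssim1$ then cancels the first coefficient of $W-c\bar\Psi$. By orthogonality and Lemma \ref{lem:cone},
\begin{equation}\label{eq:conedecay}
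 \|W-c\bar\Psi\|_{0,\vartheta}\le C_0\vartheta^\lambda,
\end{equation}
where $\lambda=1+\beta$ or $\lambda=\lambda_*$ in the two cases. The constant $C_0$ does not depend on the cone. Fix $\vartheta$ so that $C_0\vartheta^\lambda<\vartheta^\sigma$ in both cases.

Suppose now that the lemma fails along a sequence $\varepsilon\to0$, always in the same case. Along a subsequence, the rescaled graphs converge uniformly to a cone $G$ of the corresponding type. By Caccioppoli's inequality, we may assume that $W$ and $\bar\Psi$ converge weakly in $H^1(B^+(0,1/2);y^{1-2\beta})$ and strongly in the weighted $L^2$ space. Their traces converge in $L^2$, so the limits have trace zero outside $G$.

A test function for $G$, translated slightly in the positive $x_d$ direction, is a test function for all late members of the sequence. Letting the translation tend to zero shows that the limits are null solutions for $G$. Then \eqref{eq:conedecay} and the strong convergence give a contradiction.
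\end{Proof}

\begin{Proof}[Proof of Theorem \ref{thm:reg}.]
The first inequality follows from $v-c_B=u_B/\omega$ on $B$ and part 2 of Lemma \ref{lem:weight}. We prove the second in four steps. Let $f_{x,r}=\fint_{B(x,r)}f$ and define
\begin{gather*}
 F(x,r)^2=\fint_{B(x,r)}|f-f_{x,r}|^2,\qquad e(x,r)^2=\min_c\fint_{B(x,r)}|u-c\omega|^2,\\
 E(z,r)=\min_c\|\mathcal Eu+f_{z,r}Y-c\Psi\|_{z,r}.
\end{gather*}

\emph{Step 1: decay at a point $z\in\partial\Omega$.} Let $W_0$ solve \eqref{eq:neumann} in $B^+(z,r)$ with datum $f-f_{z,r}$, with zero values on the spherical boundary and trace zero outside $\Omega$. The Friedrichs and trace inequalities give $\|W_0\|_{z,r}\lesssim r^{2\beta}F(z,r)$. For every $c$, the function $\mathcal Eu+f_{z,r}Y-c\Psi-W_0$ is a null solution. Also $|f_{z,\vartheta r}-f_{z,r}|\lesssim F(z,r)$. At an $\varepsilon$-conical scale, Lemma \ref{lem:decay} therefore gives
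\[
 E(z,\vartheta r)\le\vartheta^\sigma E(z,r)+Cr^{2\beta}F(z,r).
\]
At the at most $N_\varepsilon$ other scales, this holds with a constant in place of $\vartheta^\sigma$. Moreover $E(z,1)\lesssim\|f\|_*$. The Caccioppoli and trace inequalities give $e(z,r/2)\lesssim E(z,r)+r^{2\beta}F(z,r)$.

Put $H(z,\rho)=\rho^{2\beta}F(z,\rho)$ for $\rho<1$, and $H(z,1)=\|f\|_*$. Iteration yields, with $r\le1$ and $\rho$ dyadic,
\begin{equation}\label{eq:iter}
 e(z,r)\lesssim\sum_{r\le\rho\le1}\Big(\frac r\rho\Big)^{\sigma_0}\Big(1+\frac{\rho}{\dist(z,\Sigma)}\Big)^{\sigma_0-\sigma_1}H(z,\rho).
\end{equation}

\emph{Step 2: summation over the boundary.} We have $2(\sigma_0-\sigma_1)<1$. By property 1 of Definition \ref{def:adm}, the square of the middle factor in \eqref{eq:iter} then has bounded average on every surface ball of radius $\rho$. Also $F(z,\rho)\lesssim F(z',2\rho)$ for $|z-z'|\le\rho$. Hence
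\[
 r^{-3/2}\|e(\cdot,r)\|_{L^2(\partial\Omega)}\lesssim\sum_{r\le\rho\le1}(r/\rho)^{\sigma_0-3/2}G_\rho,
\]
where $G_1=\|f\|_*$ and, for $\rho<1$,
\[
 G_\rho^2=\rho^{4\beta-3}\|F(\cdot,2\rho)\|_{L^2(\partial\Omega)}^2\lesssim\rho^{4\beta-4-d}\iint_{|x-y|<4\rho}f_{xy}^2 .
\]
Thus $\sum_\rho G_\rho^2\lesssim\|f\|_*^2$. Since $\sigma_0>3/2$, Young's inequality gives
\begin{equation}\label{eq:bdry}
 \sum_{r\lesssim1}r^{-3}\|e(\cdot,r)\|_{L^2(\partial\Omega)}^2\lesssim\|f\|_*^2 .
\end{equation}
The finitely many scales above one are covered by $\|u\|\lesssim\|f\|_*$.

\emph{Step 3: the tails.} For $x\in\Omega$ let $r_j=2^j\delta(x)$, stopping at the first $r_j\ge\operatorname{diam}\Omega$. Put $\mathcal S(x)=\sum_jr_j^{-2}e(x,r_j)$. By the Cauchy-Schwarz inequality,
\[
 \mathcal S(x)^2\lesssim\sum_{\delta(x)\le r\lesssim1}\big(r/\delta(x)\big)^{1/2}r^{-4}e(x,r)^2\qquad(r\text{ dyadic}).
\]
For $r\ge\delta(x)$, $e(x,r)^2$ is bounded by a constant times the average of $e(z,4r)^2$ over $\partial\Omega\cap B(x,2r)$. In a Lipschitz domain, $\int_{\Omega\cap B(z,2r)}(r/\delta)^{1/2}\lesssim r^d$. So \eqref{eq:bdry} gives $\|\mathcal S\|\lesssim\|f\|_*$.

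Let $x\in B$, so that $5B\subset B(x,r_0)$. Let $c_j$ attain $e(x,r_j)$, and put $c_{-1}=c_B$. Part 3 of Lemma \ref{lem:weight} gives $|c_j-c_{j-1}|\Psi(x,r_j)\lesssim e(x,r_j)$. Part 1 then gives
\[
 \Big(\fint_{B(x,r_j)}|u-c_B\omega|^2\Big)^{1/2}\lesssim\sum_{l\le j}2^{2\beta(j-l)}e(x,r_l).
\]
Multiply by $r_j^{-2}$ and sum, using $2\beta<2$. Balls larger than $\Omega$ add only a geometric series. We obtain $\Theta_B\lesssim r_B^{d/2}\mathcal S(x)$ for every $x\in B$. Hence $\sum_B\Theta_B^2\lesssim\|f\|_*^2$.

\emph{Step 4: interior derivatives.} Rescale to $x_B=0$ and $r_B=1$, and let $w=u-c_B\omega$. Choose $\eta\in C_0^\infty(5B)$ equal to one on $4B$. On $B'=\frac72B$, the function $(-\Delta)^\beta(\eta w)$ equals
\[
 f+\text{const}+\int(1-\eta(y))w(y)K(\cdot-y)\,dy .
\]
The gradient of the integral is $\lesssim\int_{|y|>4}|w(y)||y|^{-d-2\beta-1}dy\lesssim\Theta_B$, because $2\beta+1\ge2$. The mean of $(-\Delta)^\beta(\eta w)$ against a fixed bump function is $\lesssim\|\eta w\|\lesssim\Theta_B$. By Poincar\'e's inequality, its norm in $H^{2-2\beta}(B')$ is thus $\lesssim|f|_{H^{2-2\beta}(5B)}+\Theta_B$, where the first term is the Gagliardo seminorm. Interior elliptic regularity gives
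\[
 |u_B|_2\lesssim|f|_{H^{2-2\beta}(5B)}+\Theta_B .
\]
This inequality is scale invariant. Squaring and summing completes the proof.
\end{Proof}

Let $\mathcal F=\{(x,y)\in\Omega^2:\max\{\delta(x),\delta(y)\}\le12|x-y|\}$. It contains every pair in $\Omega^2$ with $x\in B$ and $y\notin2B$. For $u=\omega v$ put
\[
 [u]_p^2=\iint_{\mathcal F}\frac{\omega(x)\omega(y)v_{xy}^2}{|x-y|^{d+2p}}+\sum_B|u_B|_p^2 .
\]

\begin{Corollary}\label{cor:scale}
We have $[u]_2\lesssim\|Lu\|_*$, and $[u]_p\lesssim\|u\|_p$ for $\beta\le p\le2$.
\end{Corollary}

\begin{Proof}
Let $p=2$. By symmetry, the integral does not decrease if $\omega(x)\omega(y)$ is replaced by $\omega(y)^2$. For $x\in B$,
\[
 \omega(y)|v_{xy}|\le|u-c_B\omega|(y)+\frac{\omega(y)}{\omega(x)}|u-c_B\omega|(x).
\]
On $\mathcal F$ we have $\omega(y)/\omega(x)\lesssim(|x-y|/r_B)^{2\beta}$. Since $4\beta<4$, the integral over $x\in B$ is $\lesssim\Theta_B^2$. Theorem \ref{thm:reg} gives the first claim, and Lemma \ref{lem:embed} gives the second for $p=2$.

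For $p=\beta$, Poincar\'e's inequality gives $|u_B|_\beta\lesssim\omega(x_B)|v|_{H^\beta(5B)}$, so the claim follows from \eqref{eq:gs}. The two terms of $[u]_p^2$ are squared weighted $L^2$ norms of the linear images $v_{xy}$ and $(\hat u_B)_B$ of $u$. Interpolation covers the intermediate $p$.
\end{Proof}

\section{Convergence analysis and an inexact weight}

\subsection{Consistency on the whole grid}

With sums over $\mathbb Z^d$, define
\begin{gather*}
 K_i(y)=\sum_j\kappa_{ij}\phi_j(y),\qquad K_h(x,y)=\sum_i\phi_i(x)K_i(y),\qquad \mathcal L_ig=-\int K_ig,\\
 \mathcal D(F,G)=\frac12\iint\big(K_h(x,y)-K(x-y)\big)F_{xy}G_{xy}.
\end{gather*}
Since $\sum_j\kappa_{ij}=0$, the part of $\mathcal D(F,G)$ containing $K_h$ equals $\sum_i(F,\phi_i)\mathcal L_iG$.

\begin{Lemma}\label{lem:grid}
Let $x\in\supp\phi_i$, $\rho=|x-y|>0$, $0\le\gamma\le2$ and $\beta\le q\le2\beta$.
\begin{enumerate}
\item $|K_i(y)-K(x-y)|\lesssim\rho^{-d-2\beta}\min\{1,h/\rho\}$ and $|K_h(x,y)-K(x-y)|\lesssim h^\gamma\rho^{-d-2\beta-\gamma}$.
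\item For $G\in C_0^\infty(\R^d)$,
\begin{align*}
 |\mathcal L_iG-(-\Delta)^\beta G(x)|&\lesssim h\int|\xi|^{2\beta+1}|\hat G|,\\
 \Big|\sum_j\phi_j\mathcal L_jG-(-\Delta)^\beta G\Big|&\lesssim h^\gamma\int|\xi|^{2\beta+\gamma}|\hat G| .
\end{align*}
\item For $F\in H^2(\R^d)$, $\sum_j\int\phi_j|\mathcal L_jF-(-\Delta)^\beta F|^2\lesssim h^{4-4\beta}|F|_2^2$.
\item For $F\in H^2(\R^d)$ and $G\in H^q(\R^d)$, $|\mathcal D(F,G)|\lesssim h^{2+q-2\beta}|F|_2|G|_q$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
By scaling take $h=1$. Part 1 is trivial for $\rho\lesssim1$. For large $\rho$ it follows from \eqref{eq:stencil}, Taylor's formula and the reproduction of affine functions. For part 2, use \eqref{eq:stencil} and
\[
 \mathcal L_je^{\mathrm i\xi\cdot x}=\hat s(\xi)\hat\chi(\xi)e^{\mathrm i\xi\cdot j},\qquad
 \sum_j\phi_j(x)e^{\mathrm i\xi\cdot j}=e^{\mathrm i\xi\cdot x}+\mathcal O(\min\{1,|\xi|^2\}),
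\]
together with $\hat\chi(\xi)=1+\mathcal O(|\xi|^2)$.

Let $Q=[-\pi,\pi]^d$. In part 3, the component of $F$ with frequencies outside $Q$ is harmless, since $F\mapsto(\mathcal L_jF)_j$ is bounded from $L^2$ to $\ell^2$. For the other component fix $t\in\supp\chi$. Parseval's identity bounds $\sum_j|\mathcal L_jF-(-\Delta)^\beta F(j+t)|^2$ by $C\int_Q|\xi|^{4\beta+2}|\hat F|^2\lesssim|F|_2^2$. Integrate against $\chi(t)$.

For part 4, up to the Parseval constant,
\[
 \sum_j(F,\phi_j)\mathcal L_jG=\int_Q\hat s\,(\hat\chi\hat F+F')\overline{(\hat\chi\hat G+G')},\qquad
 F'(\xi)=\sum_{n\ne0}(\hat\chi\hat F)(\xi+2\pi n),
\]
with $G'$ defined likewise. On $Q$ we have $\sum_{n\ne0}|\hat\chi(\xi+2\pi n)|^2\lesssim|\xi|^4$. Hence $\||\xi|^{-2}F'\|_{L^2(Q)}\lesssim|F|_2$ and $\||\xi|^{-2}G'\|_{L^2(Q)}\lesssim|G|_q$. This bounds every term containing $F'$ or $G'$. The remaining error is controlled by $|\hat s\hat\chi^2-|\xi|^{2\beta}|\lesssim|\xi|^{2+q}$ on $Q$, and by $|\xi|^{2\beta}\le|\xi|^{2+q}$ outside $Q$.
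\end{Proof}

As a consequence, for $i\in\mathcal I$,
\begin{equation}\label{eq:Lom}
 |\mathcal L_i\omega-1|\lesssim h\,\delta_i^{-1-2\beta}\omega_i .
\end{equation}
Indeed, take $x\in\Omega\cap\supp\phi_i$. If $\delta(x)\le h$, use \eqref{eq:omh}. Otherwise choose $B\ni x$ and recall that $(-\Delta)^\beta\omega(x)=1$. Apply part 2 to $\eta_B\omega$ and part 1 to $(1-\eta_B)\omega$. By Lemma \ref{lem:weight}, both errors are $\lesssim hr_B^{-1-2\beta}\omega(x)$.

\subsection{Approximation and residual estimates}

\begin{Lemma}\label{lem:osc}
Let $u=\omega v$, $\beta\le p\le2$ and $p_+=\max\{p-1,0\}$. For every fixed $C$,
\begin{align}
 \iint_{|x-y|\le Ch}\Big(\frac h{\delta_h(x)}\Big)^{2p_+}K(x-y)\omega(x)\omega(y)v_{xy}^2&\lesssim h^{2p-2\beta}[u]_p^2,\label{eq:osc}\\
 \sum_i(h/\delta_i)^{2p_+}\omega_i\int\omega\phi_i|v-v_i|^2&\lesssim h^{2p}[u]_p^2.\label{eq:var}
\end{align}
\end{Lemma}

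\begin{Proof}
For pairs in $\mathcal F$, use $K(x-y)\lesssim h^{2p-2\beta}|x-y|^{-d-2p}$. Every other pair lies in some $B\times2B$. On $2B$, the function $\omega(x_B)(v-c_B)$ equals $g=\omega(x_B)\eta_Bu_B/\omega$. With $p'=\min\{p,1\}$, Plancherel's identity gives
\[
 \iint_{|x-y|\le Ch}K(x-y)g_{xy}^2\lesssim h^{2p'-2\beta}|g|_{p'}^2\lesssim h^{2p'-2\beta}r_B^{2p_+}|u_B|_p^2 .
\]
Since $r_B\le\delta_h$ on $B$, this proves \eqref{eq:osc}.

In \eqref{eq:var}, replacing $v_i$ by $v_j$ with $j\succ i$ can only increase the integral. Jensen's inequality and $m_j\gtrsim h^d\omega_i$ then give
\[
 \omega_i\int\omega\phi_i|v-v_i|^2\lesssim h^{-d}\iint(\omega\phi_i)(x)(\omega\phi_j)(y)v_{xy}^2 .
\]
Now \eqref{eq:osc} applies, because $K(x-y)\gtrsim h^{-d-2\beta}$ on these pairs.
\end{Proof}

\begin{Lemma}\label{lem:approx}
Let $Lu=f\in H^{2-2\beta}(\Omega)$. Then
\begin{equation}\label{eq:approx}
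 \|u-R\Pi u\|+h^\beta\|u-R\Pi u\|_\beta+\|R^*u-\Pi u\|_M\lesssim h^2\|f\|_* .
\end{equation}
Moreover, for $q\in\{\beta,2\beta\}$ and $\|w\|_q<\infty$,
\begin{equation}\label{eq:load}
 |(f,w-R\Pi w)|\lesssim h^{2+q-2\beta}\|f\|_*\|w\|_q .
\end{equation}
\end{Lemma}

\begin{Proof}
Normalize $\|f\|_*=1$ and let $\epsilon=v-I\Pi u$. Consider a grid cube $Q$ with $\delta\ge C_1h$ on $Q$, where $C_1$ is large. Let $Q'$ be the union of the supports that meet $Q$. On $Q'$ the relative variation of $\omega$ is $\mathcal O(h/\delta)$, so the centroid of $\omega\phi_i$ is $x_i+\mathcal O(h^2/\delta)$. The Bramble-Hilbert lemma gives
\[
 \|\epsilon\|_{L^2(Q)}+h\|\nabla\epsilon\|_{L^2(Q)}\lesssim h^2\big(\|\nabla^2v\|_{L^2(Q')}+\|\delta^{-1}\nabla v\|_{L^2(Q')}\big).
\]
Sum with weight $\omega^2$ and use Theorem \ref{thm:reg}. In the remaining strip, use $\epsilon^2\le\sum_i\phi_i|v-v_i|^2$ and \eqref{eq:var} with $p=2$. For a suitable $C_2$ we obtain
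\begin{equation}\label{eq:eps}
 \int\omega\omega_h\epsilon^2+h^2\int_{\delta>C_2h}\omega^2|\nabla\epsilon|^2\lesssim h^4 .
\end{equation}
This bounds the first term of \eqref{eq:approx}.

For the second term, apply \eqref{eq:gs} to $\omega\epsilon$. By \eqref{eq:omh}, the pairs with $|x-y|\ge h$ and the last term contribute $\lesssim h^{-2\beta}\int\omega\omega_h\epsilon^2$. The pairs with $|x-y|<h$ and $\delta(x)>(C_2+1)h$ contribute $\lesssim h^{2-2\beta}\int_{\delta>C_2h}\omega^2|\nabla\epsilon|^2$. On the remaining pairs we treat $v$ and $I\Pi u$ separately. For $v$ use \eqref{eq:osc}. For $I\Pi u$, inequality \eqref{eq:close} gives the bound
\[
 Ch^{-d-2\beta}\sum_{\delta_i\lesssim h}\sum_{j\succ i}m_im_j|v_i-v_j|^2,
\]
to which Jensen's inequality and \eqref{eq:osc} apply. Every contribution is $\lesssim h^{4-2\beta}$.

For the third term, note that $(R^*u-\Pi u)_i=\mu_i^{-1}\int(\omega-b)\omega\phi_i(v-v_i)$ for any constant $b$. Take $b=0$ if $\delta_i\le C_1h$, and $b=\omega(x_i)$ otherwise. Then $|\omega-b|\lesssim(h/\delta_i)\omega$ on $\supp\phi_i$. The Cauchy-Schwarz inequality and \eqref{eq:var} complete \eqref{eq:approx}.

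Finally let $w=\omega z$. For any function $g$ and any constants $g_i$,
\[
 (g,w-R\Pi w)=\sum_i\int(g-g_i)\,\omega\phi_i\,(z-z_i).
\]
Choose $g_i$ to be local means. Poincar\'e's inequality, \eqref{eq:var} and Corollary \ref{cor:scale} give
\[
 \|w-R\Pi w\|_{H^{-t}(\R^d)}\lesssim h^{t+q}\|w\|_q,\qquad 0\le t\le1,\quad \beta\le q\le1 .
\]
The choice $(t,q)=(2-2\beta,\beta)$ proves one case of \eqref{eq:load}. By \eqref{eq:approx} and Lemma \ref{lem:embed}, the estimate also holds for $(t,q)=(0,2)$. Interpolation between $(1,1)$ and $(0,2)$ gives it for $(2-2\beta,2\beta)$.
\end{Proof}

For $u\in\widetilde H^\beta(\Omega)$, define the residual $\mathcal R_u(Z)=a_h(\Pi u,Z)-a(u,RZ)$.

\begin{Lemma}\label{lem:res}
Let $Lu=f\in H^{2-2\beta}(\Omega)$ and $q\in\{\beta,2\beta\}$. Then
\begin{align}
 |\mathcal R_u(\Pi w)|&\lesssim h^{2+q-2\beta}\|f\|_*\|w\|_q,\label{eq:weak}\\
 |\mathcal R_u(Z)|&\lesssim h^{2-2\beta}\|f\|_*\|Z\|_\circ.\label{eq:strong}
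\end{align}
\end{Lemma}

\begin{Proof}
Write $u=\omega v$, $w=\omega z$ and $\gamma=2+q-2\beta\le2$. By \eqref{eq:load} and Corollary \ref{cor:scale}, estimate \eqref{eq:weak} reduces to
\begin{equation}\label{eq:defect}
 |a_h(\Pi u,\Pi w)-a(u,w)|\lesssim h^\gamma[u]_2[w]_q .
\end{equation}
Put $\mathcal C_i=\int\omega\phi_i(v-v_i)(z-z_i)$. For all $i,j\in\mathcal I$, including $i=j$,
\[
 \iint(\omega\phi_i)(x)(\omega\phi_j)(y)v_{xy}z_{xy}=m_im_j(v_i-v_j)(z_i-z_j)+m_j\mathcal C_i+m_i\mathcal C_j .
\]
Also $\int\omega vz=\sum_i(m_iv_iz_i+\mathcal C_i)$. Comparing \eqref{eq:gs} with \eqref{eq:ah}, we find
\begin{equation}\label{eq:identity}
 a_h(\Pi u,\Pi w)-a(u,w)=\frac12\iint(K_h-K)\omega(x)\omega(y)v_{xy}z_{xy}+\sum_i(\mathcal L_i\omega-1)\mathcal C_i .
\end{equation}
By \eqref{eq:Lom}, $|\mathcal L_i\omega-1|\lesssim h^{-2\beta}(h/\delta_i)^2\omega_i$. The last sum therefore satisfies \eqref{eq:defect}, by the Cauchy-Schwarz inequality and \eqref{eq:var}.

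In the double integral insert
\[
 1=\sum_B\zeta_B(x)\eta_B(y)^2+\sum_B\zeta_B(x)\big(1-\eta_B(y)^2\big).
\]
The second sum is supported in $\mathcal F$. Since $|K_h-K|\lesssim h^\gamma|x-y|^{-d-2-q}$, its contribution is $\lesssim h^\gamma[u]_2[w]_q$.

For a term of the first sum, put $F=\zeta_B\omega$ and $G=\eta_B^2\omega$. Subtract from $v$ and $z$ their constants $c_B$, which leaves $v_{xy}z_{xy}$ unchanged. We have the pointwise identity
\begin{align*}
 \big(F(x)G(y)+F(y)G(x)\big)v_{xy}z_{xy}={}&(Fv)_{xy}(Gz)_{xy}+(Gv)_{xy}(Fz)_{xy}\\
 &-(Fvz)_{xy}G_{xy}-(Gvz)_{xy}F_{xy}.
\end{align*}
Twice the contribution of $B$ is thus
\[
 \mathcal D(\zeta_Bu_B,\eta_Bw_B)+\mathcal D(\eta_Bu_B,\zeta_Bw_B)-\mathcal D\Big(\frac{\zeta_Bu_Bw_B}\omega,G\Big)-\mathcal D\Big(\frac{u_Bw_B}\omega,F\Big).
\]
Part 4 of Lemma \ref{lem:grid} bounds the first two terms by $Ch^\gamma|u_B|_2|w_B|_q$. In the last two, the first argument has $L^1$ norm $\lesssim\omega(x_B)^{-1}r_B^{2+q}|u_B|_2|w_B|_q$. By part 2 of Lemma \ref{lem:grid} and Lemma \ref{lem:weight}, it is integrated against a function of size $\lesssim h^\gamma\omega(x_B)r_B^{-2-q}$. Summation over $B$ proves \eqref{eq:defect}.

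For \eqref{eq:strong}, part 2 of Theorem \ref{thm:matrix} gives
\[
 \mathcal R_u(Z)=\sum_iZ_i\int\omega\phi_i\,(F_i-f),\qquad F_i=\mathcal L_i(u-v_i\omega)+v_i .
\]
It suffices to show that $\sum_i\int(\omega/\omega_i)\phi_i|F_i-f|^2\lesssim h^{4-4\beta}\|f\|_*^2$. On $B\cap\supp\phi_i$,
\[
 F_i-f=\big(\mathcal L_i-(-\Delta)^\beta\big)\big[u_B+(1-\eta_B)(u-c_B\omega)\big]-(v_i-c_B)(\mathcal L_i\omega-1).
\]
Recall that $\omega/\omega_i\lesssim1$. The term with $u_B$ is bounded by part 3 of Lemma \ref{lem:grid}. By part 1, the term with $1-\eta_B$ is pointwise
\[
 \lesssim h^{2-2\beta}\int_{y\notin2B}\frac{|u-c_B\omega|(y)}{|x-y|^{d+2}}\,dy\lesssim h^{2-2\beta}r_B^{-d/2}\Theta_B .
\]
For the last term, \eqref{eq:Lom} gives $|\mathcal L_i\omega-1|\lesssim h^{2-2\beta}\delta_i^{-2}\omega_i$. Its total contribution is therefore
\[
 \lesssim h^{4-4\beta}\sum_B\sum_i\delta_i^{-4}\omega_i\int_B\omega\phi_i\big(|v-v_i|^2+|v-c_B|^2\big).
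\]
For $v-v_i$, use $\delta_i^{-4}\le h^{-4}(h/\delta_i)^2$ and \eqref{eq:var}. For $v-c_B$, use $\delta_i^{-4}\omega_i\lesssim\delta^{-4}\omega$, which follows from \eqref{eq:omh}, and $r_B^{-2}\|u_B\|\lesssim|u_B|_2$. Theorem \ref{thm:reg} bounds all the resulting sums.
\end{Proof}

\subsection{Proofs of the error estimates}

\begin{Proof}[Proof of Theorem \ref{thm:stat}.]
For $u\in\widetilde H^\beta(\Omega)$, define the vector $\mathbf e(u)$ by $a_h(\mathbf e(u),Z)=\mathcal R_u(Z)$ for all $Z$. If $Lu=f$, then $\mathbf e(u)=\Pi u-V$ with $V$ from \eqref{eq:stat}. Split $Z=\Pi RZ+(Z-\Pi RZ)$. Apply \eqref{eq:weak} with $q=\beta$ to the first part and \eqref{eq:strong} to the second. Lemma \ref{lem:stab} then gives
\begin{equation}\label{eq:energy}
 \|\mathbf e(u)\|_A\lesssim h^{2-\beta}\|f\|_* .
\end{equation}
Together with Lemma \ref{lem:stab} and \eqref{eq:approx}, this proves the energy estimate.

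Lemma \ref{lem:stab} also gives $\|\mathbf e(w)\|_A\lesssim\|w\|_\beta$, while \eqref{eq:energy} and Lemma \ref{lem:embed} give $\|\mathbf e(w)\|_A\lesssim h^{2-\beta}\|w\|_2$. By interpolation, $\|\mathbf e(w)\|_A\lesssim h^\beta\|Lw\|$. Now write $\mathbf e=\mathbf e(u)$ and take $w=L^{-1}R\mathbf e$. Using \eqref{eq:weak} with $q=2\beta$,
\[
 \|R\mathbf e\|^2=a(w,R\mathbf e)=\mathcal R_u(\Pi w)-a_h(\mathbf e(w),\mathbf e)\lesssim h^2\|f\|_*\|R\mathbf e\| .
\]
The $L^2$ estimate follows from \eqref{eq:approx}.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{thm:time}.]
By Lemma \ref{lem:stab}, the preceding proof also gives $\|\mathbf e\|_M\lesssim h^2\|f\|_*$. Hence, by \eqref{eq:approx}, for every $g\in H^{2-2\beta}(\Omega)$,
\begin{equation}\label{eq:ops}
 \|A_h^{-1}R^*g-R^*L^{-1}g\|_M+\|(RR^*-1)L^{-1}g\|\lesssim h^2\|g\|_* .
\end{equation}
For $|\arg\lambda|\le3\pi/4$, put $\mathcal G_h(\lambda)=R(\lambda+A_h)^{-1}R^*$. Given $\varphi$, let $w=(\lambda+L)^{-1}\varphi$ and $g=Lw=\varphi-\lambda w$. Then
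\[
 \mathcal G_h(\lambda)\varphi-w=RA_h(\lambda+A_h)^{-1}\big(A_h^{-1}R^*g-R^*w\big)+(RR^*-1)w .
\]
Lemma \ref{lem:embed} and the spectral theorem give $\|g\|_*\lesssim(1+|\lambda|^{(1-\beta)/\beta})\|\varphi\|_*$. The operator $A_h$ is positive and self-adjoint in the $M$ inner product. Thus \eqref{eq:ops} yields
\begin{equation}\label{eq:resolvent}
 \|\mathcal G_h(\lambda)\varphi-(\lambda+L)^{-1}\varphi\|\lesssim h^2\big(1+|\lambda|^{(1-\beta)/\beta}\big)\|\varphi\|_* .
\end{equation}

The exact solution is
\[
 u(t)=E_0(t)\psi_0+E_1(t)f(0)+\int_0^tE_1(t-t')f'(t')\,dt',
\]
where $E_0$ and $E_1$ have Laplace transforms $z^{\alpha-1}(z^\alpha+L)^{-1}$ and $z^{-1}(z^\alpha+L)^{-1}$. Let $V(t)$ solve ${}_0^CD_t^\alpha V+A_hV=R^*f$ with $V(0)=R^*\psi_0$. Then $RV(t)$ has the same representation, with $\mathcal G_h(z^\alpha)$ in place of the resolvent.

Invert the transforms along the rays $\arg z=\pm3\pi/4$, joined by an arc of radius $1/t$. By \eqref{eq:resolvent}, the errors in $E_0(t)\varphi$ and $E_1(t)\varphi$ are $\lesssim h^2t^{-\alpha/\beta}\|\varphi\|_*$ and $\lesssim h^2t^{-\alpha(1-\beta)/\beta}\|\varphi\|_*$. The latter is integrable in $t$. Therefore $\|u(t)-RV(t)\|\lesssim h^2t^{-\alpha/\beta}\mathcal N$.

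For the time step we use \cite[Theorem 2.2 and Remark 2.4]{jlz} with $k=2$. That result relies only on the sectorial resolvent bound, which $A_h$ satisfies uniformly. Since $\|R^*g\|_M\le\|g\|$, it gives
\begin{align*}
 \|V^n-V(t_n)\|_M\lesssim\tau^2\Big(&t_n^{-2}\|\psi_0\|+t_n^{\alpha-2}\|f(0)\|+t_n^{\alpha-1}\|f'(0)\|\\
 &+\int_0^{t_n}(t_n-t)^{\alpha-1}\|f''(t)\|\,dt\Big).
\end{align*}
The inequality $\|RZ\|\le\|Z\|_M$ completes the proof.
\end{Proof}

\subsection{An inexact weight}

The torsion function is rarely explicit, but an approximation of algebraic accuracy is enough.

\begin{Theorem}\label{thm:inexact}
There is an exponent $k_0$, independent of $h$, $\tau$ and the data, with the following property. Let $\tilde\omega\ge0$ vanish outside $\Omega$ and satisfy $\|\omega-\tilde\omega\|_{L^\infty}\le h^{k_0}$. Then the $L^2$ estimates of Theorems \ref{thm:stat} and \ref{thm:time} hold, under the same hypotheses, for the schemes built with $\tilde\omega$ in place of $\omega$.
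\end{Theorem}

\begin{Proof}
In the unknowns $\sqrt{m_i}\,V_i$ we have $\mathcal G_h(\lambda)=P(\lambda D_0+A_0)^{-1}P^*$. Here $P:\ell^2(\mathcal I)\to L^2$ has columns $P_i=\omega\phi_i/\sqrt{m_i}$, $D_0=\diag(\mu_i/m_i)$, and
\[
 (A_0)_{ii}=1+\sum_{j\ne i}\kappa_{ij}m_j,\qquad (A_0)_{ij}=-\kappa_{ij}\sqrt{m_im_j}\quad(i\ne j).
\]
The same formula holds for $\tilde\omega$, if we set $\tilde P_i=0$ and $(\tilde D_0)_{ii}=0$ when $\tilde m_i=0$. For both weights $A_0\ge1$ and $D_0\ge0$. The inverses are therefore uniformly bounded for $|\arg\lambda|\le3\pi/4$, including $\lambda=0$.

We claim that, for any $k_1$, all entries and columns of the two triples differ by $\mathcal O(h^{k_1})$ once $k_0$ is large. For $A_0$ this follows from the H\"older continuity of the square root. Let $\ell_i=\max_{\supp\phi_i}\omega$, and note that $\|P_i\|^2\le\mu_i/m_i\le\ell_i$. If $\ell_i\le h^{2k_1}$, then $P_i$, $(D_0)_{ii}$ and their perturbations are all $\mathcal O(h^{k_1})$.

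Otherwise we use that $\omega$ is H\"older continuous on $\R^d$ for Lipschitz $\Omega$ \cite{fr}. Then $\omega\ge\ell_i/2$ on a ball centered in $\supp\phi_i$ whose radius is a fixed power of $h$. Hence $m_i\ge h^{k_2}$, with $k_2$ determined by $k_1$, and the claim follows for large $k_0$.

The dimension and all entries are bounded by powers of $h^{-1}$. For large $k_1$ we thus get $\|\mathcal G_h(\lambda)-\tilde{\mathcal G}_h(\lambda)\|\lesssim h^4(1+|\lambda|)$ in the $L^2$ operator norm. Both operators also have norm $\lesssim|\lambda|^{-1}$. Their difference is therefore $\lesssim h^2$, uniformly in $\lambda$. So \eqref{eq:resolvent} holds for $\tilde{\mathcal G}_h$. The case $\lambda=0$ is the stationary estimate, and the rest of the proof of Theorem \ref{thm:time} is unchanged.
\end{Proof}

\begin{Remark}
On a planar polygon, $hp$-FE with $n$ unknowns approximate $\omega$ with energy error $\mathcal O(\exp(-cn^{1/4}))$ \cite{fmms}. Since $\omega$ is H\"older continuous, averaging over small balls, taking the positive part and restricting to $\Omega$ turn this into a maximum-norm approximation. A weight as in Theorem \ref{thm:inexact} is thus obtained from one auxiliary problem with $\mathcal O(\log^4(1/h))$ unknowns. It serves for all data and all time steps.
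\end{Remark}

\section{Conclusion}

For $\beta\in(1/2,1)$ and sources in $H^{2-2\beta}(\Omega)$, division by the torsion function restores two weighted derivatives on Lipschitz polytopes, convex domains and $C^1$ domains. Local averages of this function give a diagonal correction of the standard Toeplitz matrices. The corrected scheme keeps FFT products and, after Jacobi scaling, the condition number bound of \cite{yue}. Its matrix is an M-matrix without any restriction on the step sizes, and it attains the saturation error order at positive times under the hypotheses of Theorem \ref{thm:time}.

The paper is theoretical and assumes that the local integrals are evaluated exactly. Quadrature errors, the convergence of multigrid for the corrected matrix, general Lipschitz domains and the range $\beta\le1/2$ are not treated.

\end{document}
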